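# Beyond Two Arms: Randomization Inference, Bounded Dose–Response Nulls, and Confidence Intervals for Maximum Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-arm experiment, a Fisher randomization test with an effect-increasing statistic is valid for the "bounded" null that no unit has a positive effect (Caughey, Dafoe and Miratrix 2017). This paper extends that theorem to any set of ordered doses, discrete or continuous. Under any assignment mechanism, the unmodified test of the sharp null is valid in finite samples for the null that no unit's response increases anywhere, provided the statistic is *dose-ordered*. This class contains the effect-increasing statistics and the usual linear trend statistics. Among additive statistics, no larger class is valid in all blocked designs. Under complete or stratified randomization, validity also holds for every rank statistic that increases with concordance, and for treatments ordered by any tree. The larger null costs no power against alternatives with monotone likelihood ratio. Classical confidence limits for a constant slope become limits for the largest unit-level slope.

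## 1. Motivation

A Fisher randomization test is computed under a sharp null hypothesis, which fixes every missing potential outcome. Caughey, Dafoe and Miratrix (2017), hereafter CDM, showed that a rejection can mean more than the failure of that hypothesis. With a binary treatment and an effect-increasing statistic, the test remains valid when the hypothesized effects are only upper bounds. A rejection then shows that some unit's effect exceeds its bound, however heterogeneous the effects may be.

Many treatments have more than two levels. Trials compare several doses, field experiments vary the size of a transfer, and instruments take many values. The corresponding bounded null says that no unit's outcome ever rises with the dose, or that none rises faster than a stated rate. It is natural to ask whether the standard permutation tests for trend are valid under this null.

The two-arm argument does not answer the question. It shows that the reference distribution imputed under the sharp null dominates the true one. With more doses this domination fails. In the example of Section 3, the worst-case $p$-value over the null is at least $1/4$ for every possible data set.

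This paper shows that the standard tests are nevertheless valid. There are two main results.

1. For any ordered doses and any design, the Fisher test is valid under the bounded null whenever its statistic is dose-ordered (Proposition 1). CDM's theorem is the case of two doses.
2. For exchangeable designs, the same holds for all concordance-increasing rank statistics, including those of Jonckheere–Terpstra and Spearman. Here the treatments need only be ordered by a tree (Proposition 2).

Neither result requires splitting the sample, merging doses or adjusting the significance level. Further results give confidence limits for unit-level slopes, a converse to Proposition 1, and an exact optimality property.

Section 2 reviews earlier work and Section 3 explains the idea. Sections 4–6 state the results, Section 7 discusses their uses, and the Appendix contains the proofs.

## 2. Current Perspectives on Bounded Nulls

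Most work since CDM keeps two arms and enlarges the set of conclusions. Caughey, Dafoe, Li and Miratrix (2023) add a second class of valid statistics, called differential increasing, and give simultaneous intervals for quantiles of individual effects. Su and Li (2024), Chen and Li (2026), Kim et al. (2026) and Du and Li (2026) extend and sharpen those intervals.

The closest work with several levels concerns spillovers. Huang, Li and Toulis (2025) test monotonicity across $K$ exposure levels. They divide a network into $K-1$ parts, apply the two-arm theorem to one adjacent pair of levels in each part, and combine the $p$-values. Liu, Shaikh and Zhong (2026) test monotonicity across saturation levels by extending the pairwise-imputation test of Zhong (2024), whose general guarantee loses a factor of two in the level. Both papers build special procedures, partly to handle features of interference that are not treated here. For staggered adoption, Chen (2026) finds that the worst-case randomization $p$-value can equal one for every data set once outcomes depend on the onset time.

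A separate literature assumes independent sampling. Lehmann (1966) and Yanagimoto and Okamoto (1969) use quantile couplings to show that the power of rank tests is monotone under regression dependence. Proposition 2 is a finite-population counterpart, and it needs a different coupling because fixed units are allocated without replacement. Hore et al. (2025) obtain valid pair-swapping tests under stochastic monotonicity. The preprint *Permutation Tests for Compatibility* (2026) justifies permutation tests of stochastic dominance and related hypotheses by comparison with an infeasible test.

The proof of Proposition 1 borrows the construction of a potential function from convex analysis and revealed preference theory (Rockafellar 1966; Afriat 1967). To my knowledge, Propositions 1 and 2 are new for more than two treatments.

## 3. Intuition for Validity with Many Doses

Suppose equal numbers of units are randomized to the doses $1,2,3,4$. The statistic is $T(w,y)=\sum_i (w_i-\tfrac52)y_i$, a multiple of the regression slope. The null says that each curve $Y_i(\cdot)$ is nonincreasing.

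Take a unit observed at dose 4 with outcome $y$. The null allows $Y_i(1)=Y_i(2)=Y_i(3)=y+M$ for any $M>0$. Let all other curves be flat. This schedule agrees with the data. For large $M$, every assignment that gives the unit dose 3 produces a statistic above the observed one. The $p$-value under this schedule is therefore at least $1/4$, however strong the observed trend. Maximizing the $p$-value over null schedules gives a test that never rejects at conventional levels.

The remedy is to compare the Fisher test with a test based on a different statistic, one that cannot be observed. Define the total area under the response curves up to the assigned doses,
$$U(w)=\sum_i\sum_{k=2}^{w_i}Y_i(k).$$
Each unit's area is concave in its dose, because its curve is nonincreasing. Writing $Y(w)$ for the outcomes observed under $w$, we get
$$U(v)-U(w)\le\sum_i (v_i-w_i)Y_i(w_i)=T(v,Y(w))-T(w,Y(w)).$$
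Thus every assignment that ranks at least as high as $w$ under $U$ also does so in the Fisher test. The Fisher $p$-value is at least
$$p_U(w)=\Pr\{U(W)\ge U(w)\}.$$
Since $U$ is one fixed function of the assignment, $p_U$ is a valid $p$-value. The analyst never has to compute it.

Table 1 illustrates the comparison.

| Assignment $w$ | Observed $Y(w)$ | $U(w)$ | $p_U$ | Fisher $p$ |
|---|---|---|---|---|
| (1,2,3) | (3,4,6) | 18 | 1/6 | 1/6 |
| (2,1,3) | (1,5,6) | 15 | 2/6 | 3/6 |
| (1,3,2) | (3,2,8) | 14 | 3/6 | 4/6 |
| (3,1,2) | (0,5,8) | 9 | 4/6 | 5/6 |
| (2,3,1) | (1,2,9) | 7 | 5/6 | 5/6 |
| (3,2,1) | (0,4,9) | 5 | 1 | 1 |

*Table 1. Three units with response curves $(3,1,0)$, $(5,4,2)$ and $(9,8,6)$ are randomized to the doses $1,2,3$. The statistic is the regression slope.*

## 4. Formal Exposition of Validity under the Bounded Null

There are $n$ units and a set $D\subseteq\mathbb R$ of at least two doses. Unit $i$ has fixed potential outcomes $Y_i(d)$, $d\in D$, which do not depend on the doses of other units. The assignment $W$ is drawn from a known distribution $\mu$ on a set $\mathcal W\subseteq D^n$. All sets and functions are Borel measurable.

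Given functions $\delta_i:D\to\mathbb R$, the **bounded null** is
$$H_\delta:\quad Y_i(e)-Y_i(d)\le\delta_i(e)-\delta_i(d)\qquad\text{for all } i \text{ and all } d<e.$$
The sharp null replaces the inequalities by equalities. Define adjusted outcomes $R_i(d)=Y_i(d)-\delta_i(d)$, and write $R(w)=(R_i(w_i))_{i\le n}$. Then $H_\delta$ says that every $R_i$ is nonincreasing. Lower bounds on effects are handled by changing signs.

We observe $W$ and $R=R(W)$. For a real-valued statistic $T(w,r)$, the Fisher $p$-value is
$$p=\mu\{v:T(v,R)\ge T(W,R)\}.$$
Two variants will be used. With $\xi$ independent and uniform on $(0,1)$, the randomized $p$-value is
$$p_\xi=\mu\{v:T(v,R)>T(W,R)\}+\xi\,\mu\{v:T(v,R)=T(W,R)\}.$$
With $W^1,\dots,W^m$ drawn independently from $\mu$, the Monte Carlo $p$-value is
$$\hat p=\frac{1+\#\{j:T(W^j,R)\ge T(W,R)\}}{m+1}.$$
A $p$-value is *valid* if it is at most $\alpha$ with probability at most $\alpha$, for every $\alpha\in(0,1)$.

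### 4.1 Arbitrary designs

For $a\le b$, let $\Delta_i^{a,b}T(w,r)$ be the change in $T(w,r)$ when the $i$th outcome moves from $a$ to $b$, with the other outcomes held at their values in $r$.

**Definition: Dose-Ordered.** A statistic $T$ is *dose-ordered* if
$$\Delta_i^{a,b}T(w,r)\ \ge\ \Delta_i^{a,b}T(v,r')$$
for all $i$, all $a\le b$, all outcome vectors $r,r'$, and all $w,v\in\mathcal W$ with $w_i>v_i$.

In words, raising a unit's outcome adds more to the statistic when that unit has a higher dose. If outcomes are confined to a set such as $\{0,1\}$, the condition is needed only on that set.

**Proposition 1.** *If $T$ is dose-ordered, then $p$, $p_\xi$ and $\hat p$ are valid under $H_\delta$, for every dose set $D$ and every design $\mu$.*

When $D=\{0,1\}$, an effect-increasing statistic has nonnegative increments for treated units and nonpositive increments for controls. It is therefore dose-ordered. CDM evaluate their statistic on imputed outcomes, which amounts to using $T_\delta(v,r)=T(v,r+\delta(v))$ with $\delta(v)=(\delta_i(v_i))_i$. If $T$ is effect-increasing, so is $T_\delta$. Their Proposition 1 is thus a special case.

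The proof, in Appendix A.1, constructs on any finite set of assignments a function $U$ such that
$$T(v,R(w))-T(w,R(w))\ \ge\ U(v)-U(w)\qquad\text{for all } v,w. \tag{1}$$
The two-arm differential-increasing statistics of Caughey et al. (2023) also satisfy (1), with $U(w)=T(w,R(0,\dots,0))$.

### 4.2 Rank tests and tree-ordered treatments

With more than two doses, rank statistics are generally not dose-ordered. They need a separate argument, which also covers some partial orders.

Let the treatments be the vertices of a finite tree whose edges are oriented arbitrarily. Write $d\prec e$ if a directed path leads from $d$ to $e$. Examples are a chain of doses, several drugs at several doses with a shared placebo, and an umbrella order. Real-valued doses are also allowed, with $\prec$ meaning $<$. The bounded null is now
$$R_i(e)\le R_i(d)\qquad\text{for all } i \text{ and all } d\prec e. \tag{2}$$

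List the units by increasing adjusted outcome, breaking ties by a unit ordering chosen independently of $W$. Let $\omega$ be the resulting sequence of their treatments.

**Definition: Concordance-Increasing.** A function $S$ of such sequences is *concordance-increasing* if, for adjacent entries,
$$S(\dots,e,d,\dots)\le S(\dots,d,e,\dots)\qquad\text{whenever } e\not\prec d.$$

So $S$ cannot fall when a higher treatment overtakes a lower one, and it ignores exchanges between incomparable treatments.

A design is *exchangeable* if its law is invariant under permutations of the units. For such designs we condition on the observed collection of treatments, and let $\omega^*$ be a uniformly random rearrangement of it. The Fisher $p$-value is
$$p_S=\Pr\{S(\omega^*)\ge S(\omega)\mid\omega\}.$$

**Proposition 2.** *Suppose the design is exchangeable and (2) holds. Then $\omega$ can be coupled with a uniformly random rearrangement $\omega^\circ$ so that*
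$$S(\omega)\le S(\omega^\circ)\quad\text{for every concordance-increasing } S.$$
*In particular, $p_S$ is valid. The same holds for designs that are exchangeable within strata, if $S$ is a function of the within-stratum sequences and is concordance-increasing in each.*

## 5. Confidence Intervals for Maximum/Minimum Slopes

For real doses, define the steepest slope of unit $i$ by
$$\tau_i=\sup_{d<e}\frac{Y_i(e)-Y_i(d)}{e-d},$$
and let $\tau_{(1)}\le\dots\le\tau_{(n)}$ be the sorted values. With doses 0 and 1, these are the individual effects.

Let $p(c)$ be the Fisher $p$-value for the constant-slope hypothesis $\delta_i(d)=cd$. The usual lower confidence limit is
$$L=\inf\{c:p(c)>\alpha\}.$$

For quantiles of the slopes, use the Jonckheere–Terpstra statistic $J$ (Terpstra 1952; Jonckheere 1954). It counts the pairs of units in which the one with the higher dose has the higher rank. Let $q$ be the smallest integer with $\Pr\{J(\omega^*)>q\}\le\alpha$. For the observed outcomes $y_i$, put
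$$a_i(c)=\#\{j:\ W_j<W_i,\ \ y_i-y_j>c\,(W_i-W_j)\},$$
and define
$$L_k=\inf\{c:\text{the sum of the } k \text{ smallest } a_i(c) \text{ is at most } q\}.$$

**Proposition 3.**

*(a) For any test covered by Proposition 1 or 2, $\Pr\{L\le\tau_{(n)}\}\ge1-\alpha$.*

*(b) Under an exchangeable design, $\Pr\{L_k\le\tau_{(k)}\text{ for all }k\}\ge1-\alpha$.*

The limit $L_n$ is the $(q+1)$th largest pairwise slope, which is the Theil–Sen lower confidence limit (Sen 1968). That limit was derived for a linear model with a common slope. Proposition 3 shows that it bounds the largest unit-level slope with no model at all. By symmetry, the upper limit bounds the smallest slope from above. With two arms, part (b) reduces to the Wilcoxon band of Caughey et al. (2023).

## 6. Valid Test Statistics

### 6.1 Examples

**Lemma 1.** *Let $T(w,r)=\sum_i g_i(w_i,r_i)$, where $g_i(e,\cdot)-g_i(d,\cdot)$ is nondecreasing whenever $d<e$. Then $T$ is dose-ordered. Nonnegative combinations of dose-ordered statistics are dose-ordered, and any function of $w$ alone may be added.*

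In particular, $\sum_i u_i(w_i)Q_i(r_i)$ is dose-ordered for nondecreasing scores $u_i$ and $Q_i$. This covers Pitman's correlation test, the exact Cochran–Armitage test and their stratified versions. Under complete randomization, the least-squares slope and its classical $t$ statistic give the same test as $\sum_i w_ir_i$.

**Lemma 2.** *The following statistics are concordance-increasing:*

*(i) for $d\prec e$, the Mann–Whitney count of pairs in which a unit on $e$ outranks a unit on $d$;*

*(ii) for real doses, $\sum_i u(w_i)\phi(\mathrm{rank}_i)$ with $u$ and $\phi$ nondecreasing;*

*(iii) any nondecreasing function of concordance-increasing statistics.*

This covers the Jonckheere–Terpstra, Spearman and Page tests, trend tests with Stephenson scores, and Steel's comparison of several arms with a control. By (iii), one may also take the smallest $p$-value from several rank statistics and calibrate it by permutation.

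### 6.2 The conditions cannot be dropped

Call $T$ *additive* if $T(w,r)=\sum_i g_i(w,r_i)$, where each term may depend on the whole assignment. Consider experiments with $B$ blocks of $n$ units. Each block receives an assignment in $\mathcal W$, and the statistic is the sum of $T$ over blocks.

**Proposition 4.** *Let $T$ be additive.*

*(a) If $T$ is dose-ordered, the test is valid under the bounded null for every $B$ and every design.*

*(b) Otherwise, there are a design and a null schedule for one block such that, with $B$ independent copies, the rejection probability at any level $\alpha>0$ tends to one as $B\to\infty$.*

Exchangeability is likewise essential in Proposition 2, although CDM's two-arm rank tests do not need it. Let a block of four units receive $w=(1,4,2,0)$ or $v=(0,1,4,2)$ with equal probability. Units 2, 3 and 4 have constant outcomes 3, 1 and 5. Unit 1 has outcome 4 at dose zero and outcome 2 at positive doses, so the bounded null holds with $\delta=0$.

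Use Spearman's statistic $\sum_i w_i\,\mathrm{rank}_i$. The ranks are $(2,3,1,4)$ under $w$ and $(3,2,1,4)$ under $v$. Their inner products with $w-v=(1,3,-2,-2)$ are $1$ and $-1$. Whichever assignment occurs, it scores strictly higher than the other. With $B$ independent blocks, $p=2^{-B}$ with certainty.

### 6.3 Power

A test of the bounded null must also be valid under the sharp null, so one might expect the larger hypothesis to cost power. For a broad class of alternatives it costs none.

Take $\delta=0$. Suppose that under the alternative, given $W=w$, the outcomes are independent with densities $f_i(y\mid w_i)$ that are positive on a common outcome set. Suppose also that $f_i(y\mid e)/f_i(y\mid d)$ is nondecreasing in $y$ whenever $d<e$.

**Proposition 5.** *For any design, the test that rejects when $p_\xi\le\alpha$, using*
$$T(w,y)=\sum_i\log f_i(y_i\mid w_i),$$
*is valid under the bounded null. Its power against this alternative is at least that of every level-$\alpha$ randomization-based test of the sharp null.*

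The optimality of this test for the sharp null is the argument of Lehmann and Stein (1949). What is new is that the test remains valid under the bounded null. Consequently, no valid procedure based on merging doses, splitting the sample or making pairwise comparisons can be more powerful against these alternatives.

For example, under complete randomization the statistic $\sum_i w_iy_i$ is uniformly most powerful against positive slopes in the normal linear, logistic and Poisson log-linear models.

## 7. Practical and Theoretical Relevance

**Instruments with many values.** Taking the treatment received as the outcome, the propositions give finite-sample tests of instrument monotonicity. They also reinterpret the intervals of Imbens and Rosenbaum (2005). Suppose the instrument acts only through a treatment $A_i$ that is nondecreasing in the instrument. If no unit's outcome rises faster than $c$ per unit of treatment, then $Y_i-cA_i$ is nonincreasing in the instrument. The lower limit for a constant effect, computed with a statistic covered here, is therefore a lower limit for the largest slope.

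**Unknown designs and exposures.** Proposition 1 holds for each design, so the largest $p$-value over a family containing the true design is valid. Sensitivity analyses with dose-ordered statistics thus extend to the bounded null. Similarly, if outcomes depend on the assignment only through scalar exposures, those exposures can serve as doses, whatever their joint distribution.

**Random outcomes.** Suppose outcomes are independent given $W$, and the law $F_{i,d}$ of unit $i$'s outcome decreases stochastically in its dose $d$. Write $Y_i(d)=F_{i,d}^{-1}(V_i)$ with independent uniform $V_i$, and condition on the $V_i$. Proposition 1 then applies. In particular, Pitman's one-sided correlation test has level at most $\alpha$ under negative regression dependence, at every sample size.

## 8. Conclusion

The bounded-null interpretation of randomization tests does not depend on having two arms. It holds for dose-ordered statistics under every design, and for concordance-increasing rank statistics under exchangeable designs. Existing trend tests and slope intervals therefore support conclusions about heterogeneous, nonlinear unit-level responses without any change in how they are computed.

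Two questions remain open here. Proposition 4 characterizes validity only among additive statistics. Proposition 2 is proved for tree orders, and I do not know whether it holds for every partial order, such as the product order of a factorial experiment.

## A. Supplementary Appendix

### A.1 Proof of Validity under Arbitrary Designs (Proposition 1)

Fix a schedule satisfying $H_\delta$. First suppose that $\mu$ has finite support $F$.

**Step 1: Constructing $U$.** Fix a unit $i$, and let $d_1<\dots<d_K$ be the doses it receives in $F$. For $k<K$, the null gives $R_i(d_{k+1})\le R_i(d_k)$. Write $\Delta_{ik}$ for the increment $\Delta_i^{a,b}$ with $a=R_i(d_{k+1})$ and $b=R_i(d_k)$. Define
$$s_{ik}=\sup\{\Delta_{ik}T(v,r):\ v\in F,\ v_i\le d_k,\ r\text{ arbitrary}\}.$$
Because $T$ is dose-ordered, for every $v\in F$ and every $r$,
$$\Delta_{ik}T(v,r)\le s_{ik}\ \text{ if } v_i\le d_k,\qquad \Delta_{ik}T(v,r)\ge s_{ik}\ \text{ if } v_i\ge d_{k+1}. \tag{3}$$
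Both cases occur in $F$, so $s_{ik}$ is finite. Put
$$h_i(d_k)=\sum_{l<k}s_{il},\qquad U(w)=T(w,R(w))+\sum_i h_i(w_i).$$

**Step 2: Proving (1).** Fix $v,w\in F$. Hold the first argument of $T$ at $v$, and change the second from $R(v)$ to $R(w)$ one coordinate at a time. Consider coordinate $i$, with $v_i=d_k$ and $w_i=d_l$.

- If $k>l$, the coordinate rises through $R_i(d_k),R_i(d_{k-1}),\dots,R_i(d_l)$. By the second part of (3), the total change in $T$ is at least $s_{i,k-1}+\dots+s_{il}$.
- If $k<l$, it falls through $R_i(d_k),R_i(d_{k+1}),\dots,R_i(d_l)$. By the first part of (3), the total change is at least $-(s_{ik}+\dots+s_{i,l-1})$.
- If $k=l$, nothing changes.

In each case the change is at least $h_i(v_i)-h_i(w_i)$. Summing over $i$ gives
$$T(v,R(w))-T(v,R(v))\ge\sum_i\{h_i(v_i)-h_i(w_i)\}.$$
Adding $T(v,R(v))-T(w,R(w))$ to both sides yields (1).

**Step 3: Validity for finite support.** The function $z\mapsto \mathbf 1\{z>0\}+\xi\,\mathbf 1\{z=0\}$ is nondecreasing. Apply it to both sides of (1) with $w=W$, and average over $v\sim\mu$:
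$$p_\xi\ \ge\ \mu\{v:U(v)>U(W)\}+\xi\,\mu\{v:U(v)=U(W)\}.$$
The right side is the randomized probability integral transform of $-U(W)$, so it is uniform on $(0,1)$. Hence $p_\xi$ is valid, and so is $p\ge p_\xi$.

**Step 4: General designs.** Now let $\mu$ be arbitrary, and let $\mu_m$ be the empirical distribution of $W,W^1,\dots,W^m$. By exchangeability, the conditional law of $W$ given $\mu_m$ is $\mu_m$. Step 3, applied conditionally, shows that the randomized $p$-value $\hat p_{\xi,m}$ computed from $\mu_m$ is valid. So is $\hat p\ge\hat p_{\xi,m}$.

By the strong law of large numbers, $\hat p_{\xi,m}\to p_\xi$ almost surely. For $\alpha<\alpha'<1$, Fatou's lemma gives
$$\Pr(p_\xi\le\alpha)\le\liminf_m\Pr(\hat p_{\xi,m}<\alpha')\le\alpha'.$$
Letting $\alpha'\downarrow\alpha$ proves validity of $p_\xi$, and hence of $p$. ∎

### A.2 Proof of Validity of Rank Tests (Proposition 2)

Condition on the collection of assigned treatments and on the tie-breaking order. Number the units in that order. For real doses, take as the tree the directed path through the distinct doses that occur.

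Create $n$ slots, where slot $s$ carries treatment $t(s)$. By exchangeability, the assignment can be generated by a uniformly random bijection $\sigma$ from slots to units. For any schedule $X$, give slot $s$ the value
$$\big(X_{\sigma(s)}(t(s)),\ \sigma(s)\big),$$
and compare values lexicographically. The values are distinct. Let $\omega(X,\sigma)$ list the slots' treatments in increasing order of value.

**Lemma 3.** *Let $G$ be a set of treatments. Suppose that schedules $X$ and $X'$ agree outside $G$, and that $X_i(d)=a_i$ and $X_i'(d)=b_i$ for all $d\in G$. Assume one of the following:*

*(i) $b_i\ge a_i$ for all $i$, and no $e\in G$ and $d\notin G$ satisfy $e\prec d$;*

*(ii) $b_i\le a_i$ for all $i$, and no $e\notin G$ and $d\in G$ satisfy $e\prec d$.*

*Then there is a bijection $\sigma\mapsto\sigma'$ such that $S(\omega(X,\sigma))\le S(\omega(X',\sigma'))$ for every $\sigma$ and every concordance-increasing $S$.*

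*Proof.* Call a slot *inner* if its treatment is in $G$, and *outer* otherwise. Let $A$ be the set of units that $\sigma$ places in inner slots.

Define $\sigma'$ to agree with $\sigma$ on outer slots. If an inner slot held the $k$th smallest member of $A$ according to $(a_i,i)$, give it the $k$th smallest member according to $(b_i,i)$. This leaves $A$ unchanged. For each fixed $A$, it composes $\sigma$ with a fixed permutation of $A$. The map is therefore a bijection.

Compare the slot values under $(X,\sigma)$ and $(X',\sigma')$. Outer values are unchanged, and the inner slots keep their relative order.

In case (i), $(b_i,i)\ge(a_i,i)$ for each $i$. The same inequality then holds between the $k$th order statistics over $A$, so every inner value weakly rises. Thus two slots change order only when an inner slot overtakes an outer one. In case (ii), every inner value weakly falls, and two slots change order only when an outer slot overtakes an inner one. In both cases, the overtaking treatment $e$ and the overtaken treatment $d$ satisfy $e\not\prec d$.

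One linear order can be turned into another by adjacent exchanges that reverse only pairs on which the two orders disagree. Here each such exchange replaces $(\dots,e,d,\dots)$ by $(\dots,d,e,\dots)$ with $e\not\prec d$. None of them decreases $S$. ∎

To prove the proposition, root the tree at any vertex $o$. Parents and descendants refer to this rooting, regardless of edge directions. For a vertex $x\ne o$, let $x'$ be its parent and let $G_x$ consist of $x$ and its descendants.

Start from the schedule $R$, and process the vertices other than $o$, each after all of its descendants. When processing $x$, set unit $i$'s outcome equal to $R_i(x')$ at every treatment in $G_x$. By induction, just before this step that outcome equals $R_i(x)$ throughout $G_x$.

The only edge between $G_x$ and its complement joins $x$ to $x'$.

- If it points from $x'$ to $x$, then (2) gives $R_i(x')\ge R_i(x)$, and no directed path leaves $G_x$. Case (i) of Lemma 3 applies.
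- If it points from $x$ to $x'$, then $R_i(x')\le R_i(x)$, and no directed path enters $G_x$. Case (ii) applies.

The final schedule $X^\circ$ gives unit $i$ the outcome $R_i(o)$ under every treatment. Composing the bijections gives a uniformly distributed $\sigma^\circ$ with
$$S(\omega(R,\sigma))\le S(\omega(X^\circ,\sigma^\circ))$$
for all concordance-increasing $S$. Under $X^\circ$ the ranking of units is fixed. Hence $\omega^\circ=\omega(X^\circ,\sigma^\circ)$ is a uniformly random rearrangement.

The tail function of $S(\omega^*)$ is nonincreasing, so $p_S$ is at least that tail function evaluated at $S(\omega^\circ)$. The latter is a valid $p$-value.

For stratified designs, condition on the collection of treatments in each stratum. The allocations within strata are then independent and uniform, and the coupling can be applied to each in turn. ∎

### A.3 Proof of Validity of the Confidence Limits (Proposition 3)

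**(a)** There is nothing to prove if $\tau_{(n)}=\infty$. Otherwise the bounded null holds at $c=\tau_{(n)}$. With probability at least $1-\alpha$ we have $p(\tau_{(n)})>\alpha$, and then $L\le\tau_{(n)}$.

**(b)** Condition on the assigned doses, with distinct values $d_1<\dots<d_K$ and arm sizes $n_1,\dots,n_K$. Consider the unobserved count
$$J^\circ=\#\{(i,j):\ W_i>W_j,\ \ (Y_i(W_j),i)>(Y_j(W_j),j)\},$$
where pairs are compared lexicographically. Following Terpstra's decomposition, write $J^\circ=\sum_{l<K} J_l$, where $J_l$ counts the pairs with $W_j=d_l$.

Given the members of arms $1,\dots,l-1$, the counts $J_1,\dots,J_{l-1}$ are determined. Arm $l$ is then a simple random sample of the remaining units, which have fixed ranks under $Y(d_l)$. So $J_l$ has the null Mann–Whitney distribution with sample sizes $n_l$ and $n_{l+1}+\dots+n_K$.

It follows that the law of $J^\circ$ does not depend on the schedule. Taking a schedule with no effects shows that this law is that of $J(\omega^*)$. Hence $\Pr(J^\circ\le q)\ge1-\alpha$.

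Now suppose that $\tau_i\le c$ and that unit $j$ is counted in $a_i(c)$. Then
$$Y_i(W_j)\ \ge\ y_i-c\,(W_i-W_j)\ >\ y_j,$$
so $(i,j)$ is counted in $J^\circ$. Therefore
$$\sum_{i:\,\tau_i\le c}a_i(c)\le J^\circ\qquad\text{for every real } c.$$
If $\tau_{(k)}$ is finite and $c=\tau_{(k)}$, this sum has at least $k$ terms, all nonnegative. On the event $J^\circ\le q$, we therefore have $L_k\le\tau_{(k)}$ for all $k$ at once. ∎

### A.4 Test Statistics (Lemmas 1 and 2, Proposition 4)

**Lemma 1.** The increment is $g_i(w_i,b)-g_i(w_i,a)$. It does not depend on the other outcomes, and by assumption it is nondecreasing in $w_i$. Increments are linear in $T$, and they vanish for functions of $w$ alone. ∎

**Lemma 2.** Consider an exchange from $(e,d)$ to $(d,e)$ with $e\not\prec d$. It changes a count in (i) by zero or one. If it occurs at ranks $k$ and $k+1$, it changes the statistic in (ii) by
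$$\{u(e)-u(d)\}\{\phi(k+1)-\phi(k)\}\ge0.$$
Part (iii) follows from the definition. ∎

**Proposition 4.** For (a), a unit's increment in the summed statistic equals its increment in its own block. The sum is therefore dose-ordered, and Proposition 1 applies.

For (b), there are a unit $i$, values $a<b$, and assignments $w,v$ with $w_i>v_i$ such that
$$\kappa=\{g_i(v,b)-g_i(v,a)\}-\{g_i(w,b)-g_i(w,a)\}>0.$$
Set $R_i(d)=b$ for $d\le v_i$ and $R_i(d)=a$ for $d>v_i$. Give all other units constant adjusted outcomes. This schedule satisfies the bounded null.

Assign $w$ or $v$ with equal probability. For independent draws $W$ and $W^*$, let
$$\eta=T(W,R(W))-T(W^*,R(W)).$$
The terms of the other units cancel in expectation, leaving $E\eta=\kappa/4>0$. With $B$ independent blocks,
$$E\,p=\Pr(\eta_1+\dots+\eta_B\le0)\to0$$
by the law of large numbers. Markov's inequality then gives $\Pr(p\le\alpha)\to1$. ∎

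### A.5 Proof of Optimality (Proposition 5)

The likelihood-ratio condition says that $g_i(d,y)=\log f_i(y\mid d)$ satisfies Lemma 1. Validity follows from Proposition 1.

Let $\psi(w,y)\in[0,1]$ be the rejection probability of any test that has level $\alpha$ for every fixed schedule satisfying the sharp null. Every outcome vector $y$ defines such a schedule, so
$$\int\psi(w,y)\,\mu(dw)\le\alpha\qquad\text{for every } y.$$
With $\nu$ the product dominating measure for the outcomes, the power of $\psi$ is
$$\int\!\left[\int\psi(w,y)\,e^{T(w,y)}\,\mu(dw)\right]\nu(dy).$$
For each $y$, the test $p_\xi\le\alpha$ has $\mu$-size exactly $\alpha$. It rejects when $T(w,y)$ is above a threshold and accepts when it is below. By the Neyman–Pearson lemma, it maximizes the inner integral subject to the size constraint. Integrating over $y$ completes the proof. ∎
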